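# Minimax estimation of mutual information under conditions only on the density ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the minimax rate for estimating mutual information when the ratio of the joint distribution to the product of its marginals is Hölder smooth and bounded away from zero and infinity. The marginals are arbitrary unknown distributions on cubes. For vectors of dimensions $d_1\ge d_2$ and any known smoothness $\alpha>0$, the rate is**
$$n^{-1/2}+n^{-4\alpha/(4\alpha+d_1+d_2)}+(n\log n)^{-2\alpha/d_1}.$$
**Thus the parametric rate is attainable exactly when $\alpha\ge(d_1+d_2)/4$, and knowing the marginals improves the worst-case rate exactly when $d_1-d_2>4\alpha$. We prove the result for any fixed number of vectors, a different smoothness in each, and all $C^4$ $f$-divergences with positive curvature at one.**

## I. Introduction

Mutual information is the Kullback-Leibler (KL) divergence between a joint distribution $\mathbb P$ and the product $\mathbb Q$ of its marginals. The dependence that it measures is described by the ratio $g_0=d\mathbb P/d\mathbb Q$. This ratio can be very regular even when the marginals are rough, have atoms, or lie on thin sets. A smooth noisy channel driven by an arbitrary input is one example.

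Nguyen, Wainwright and Jordan [16] proposed estimating divergences under conditions on the ratio alone, with mutual information as a motivating case. Their M-estimator uses one sample from each of two distributions on $\mathbb R^d$, and attains the rate $n^{-1/2}$ when the ratio has smoothness $\alpha>d/2$ [17]. They noted that a second-order expansion could reach $d/4$, provided that a certain quadratic functional could be estimated. The recent local polynomial estimator of Holzmann and Meister [8] also attains the parametric rate for $\alpha>d/2$.

This paper finds the optimal rate for mutual information at every smoothness. Suppose that there are $k\ge2$ vectors, and that $g_0$ is bounded above and below and has Hölder smoothness $\alpha_j$ in the $j$th vector, which lies in $[0,1]^{d_j}$. Put $\gamma_j=d_j/\alpha_j$ and $\gamma=\sum_j\gamma_j$, and order the vectors so that $\gamma_1$ is largest. We show that the minimax mean absolute error is of order
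$$\rho_n=n^{-1/2}+n^{-4/(4+\gamma)}+(n\log n)^{-2/\gamma_1}. \tag{1}$$
If the marginals are known, the last term disappears.

When $\gamma>4$, the rate (1) is polynomially faster than what is possible for two general distributions under the same conditions on the ratio. For instance, take a Lipschitz ratio in eight dimensions. The two-sample problem admits no rate better than $(n\log n)^{-1/4}$. The mutual information between two four-dimensional vectors has rate $n^{-1/3}$, as if the marginals were known. For dimensions seven and one, the rate is $(n\log n)^{-2/7}$.

The difficulty is that for $\gamma>4$ the ratio must be resolved on many more than $n$ cells, while the marginals have no smoothness to exploit. We handle this by conditioning. If paired observations are pooled with unpaired ones, then given the pooled coordinates, the paired observations form a weighted random matching. Its low-order correlations are close to those of a sample with density $g_0$ on a *known* product grid. A recursive choice of interpolation points then gives stable smoothers on this grid, however degenerate it is. The grid has only about $n$ points for each vector, which accounts for the last exponent in (1). A Chebyshev iteration supplies the logarithm.

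For a single smooth density, the rate $n^{-4\alpha/(4\alpha+d)}$ and the use of quadratic and cubic corrections go back to [4], [5], [11]. Divergences and mutual information are treated in [3], [10], [13] under smoothness of the individual densities. Estimators whose bias is a product of approximation errors are developed in [15], [18], and the effect of a rough design on variance estimation is studied in [1], [6]. The gain from $n$ to $n\log n$ through polynomial approximation, with lower bounds by moment matching, is familiar from discrete problems [9], [22]. Kong and Valiant [12] use polynomials to avoid inverting an unknown covariance. We also borrow the matching recursion of Heilmann and Lieb [7], the barycentric spanners of Awerbuch and Kleinberg [2], and the comparison sets of Yatracos [23].

Section II sets up the problem and constructs the parts of the estimator. Section III proves the upper and lower bounds. Section IV gives the comparison with the two-sample problem and discusses the scope of the results.

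## II. Estimator formulation

### A. Conditions on the ratio

Let $\mathcal X=\prod_{j=1}^k[0,1]^{d_j}$, with $k\ge2$ and $d_j\geq1$. We call the factors *blocks*. Fix $0<g_-<1<g_+$ and $M>0$. Let $\mathcal G$ consist of the functions $g:\mathcal X\to[g_-,g_+]$ with the following property. For each $j$, with the other blocks held fixed, the derivatives in $x_j$ of orders $1,\dots,\lceil\alpha_j\rceil-1$ are bounded by $M$, and those of order $\lceil\alpha_j\rceil-1$ are Hölder with exponent $\alpha_j-\lceil\alpha_j\rceil+1$ and constant $M$.

We observe $n$ i.i.d. draws from $\mathbb P$. Its marginals are $\mu_1,\dots,\mu_k$, and $\mathbb Q=\bigotimes_j\mu_j$. The model $\mathcal P$ consists of all $\mathbb P$ for which $d\mathbb P/d\mathbb Q$ exists and has a version $g_0\in\mathcal G$. For $\phi\in C^4[g_-,g_+]$, the target is
$$I_\phi=\int\phi(g_0)\,d\mathbb Q .$$
The choice $\phi(t)=t\log t$ gives mutual information for $k=2$ and total correlation in general.

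**Example:** Let $\mathbb P(dx)\propto e^{u(x)}\nu_1(dx_1)\cdots\nu_k(dx_k)$, where $u$ is bounded and smooth in the above sense, and the $\nu_j$ are any probability measures. Then $g_0$ is proportional to $e^u/\prod_j\int e^u\prod_{i\ne j}d\nu_i$. It lies in a class $\mathcal G$ whose constants do not depend on the $\nu_j$. So it is enough that the interaction $u$ be smooth.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mathcal G$ and $\phi$, and $n$ is large. Separate steps use separate portions of the sample. Each estimate is clipped to a bounded interval known to contain its target, so events of probability $O(1/n)$ can be discarded. A draw from $\mathbb Q$ is obtained by taking one block from each of $k$ observations.

We use three standard approximation facts.

(A1) On a cube of side $h$ in block $j$, each section of $g\in\mathcal G$ is within $Ch^{\alpha_j}$ of its Taylor polynomial of degree less than $\alpha_j$.

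(A2) Partition $\mathcal X$ into dyadic boxes whose sides satisfy $h_j^{\alpha_j}\asymp\varepsilon$. Polynomial interpolation, one block at a time, approximates $g$ within $C\varepsilon$ by a piecewise polynomial. It has $O(\varepsilon^{-\gamma})$ coefficients, which are bounded when each box is rescaled to the unit cube.

(A3) The class $\mathcal G$ has a sup-norm $t$-net of log-cardinality $O(t^{-\gamma})$. This follows by quantizing the differences between the approximations (A2) at successive dyadic values of $\varepsilon$.

### B. Reduction to quadratic and cubic functionals

**Lemma 1.** *There is an estimator $\hat g\in\mathcal G$ such that, for every $\mathbb P\in\mathcal P$, with probability $1-O(1/n)$,*
$$\int|g_0-\hat g|^p\,d\mathbb Q\lesssim n^{-p/(2+\gamma)}+\frac{\log n}{n},\qquad p=3,4 .$$

*Proof:* For dyadic $t\in[1/n,1]$, take a $(t/8)$-net as in (A3). Let $\mathcal A_t$ consist of the sets $\{f-f'>t/2\}$ with $f,f'$ in this net, and put $H_t=(t^{-\gamma}+\log n)/n$. Let $\mathbb P_n,\mathbb Q_n$ be empirical measures of order $n$ draws from $\mathbb P,\mathbb Q$.

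By Bernstein's inequality and a union bound, with probability $1-O(1/n)$, all $t$ and $A\in\mathcal A_t$ satisfy $\mathbb Q(A)\le2\mathbb Q_n(A)+CH_t$, and $g=g_0$ satisfies
$$\Big|\mathbb P_n(A)-\int_A g\,d\mathbb Q_n\Big|\le C\big(\sqrt{\mathbb Q_n(A)H_t}+H_t\big). \tag{2}$$
After enlarging $C$, some member of a finite $(1/n)$-net in $\mathcal G$ also satisfies all the constraints (2). Let $\hat g$ be such a member, or $1$ if there is none.

Approximating $\hat g$ and $g_0$ in the net at scale $t$ gives $A\in\mathcal A_t$ with
$$\{\hat g-g_0>t\}\subset A\subset\{\hat g-g_0>t/4\}.$$
Applying (2) to both functions yields $\mathbb Q_n(A)\lesssim H_t/t^2$. The opposite sign is treated in the same way, so $\mathbb Q(|\hat g-g_0|>t)\lesssim H_t/t^2$. Integrating this tail bound proves the claim. ∎

We condition on such a $\hat g$ and write $r=g_0-\hat g$. Taylor expansion at $\hat g$ gives
$$I_\phi=\int w_0\,d\mathbb Q+\int w_1\,d\mathbb P+\int w_2g_0^2\,d\mathbb Q+\int w_3r^3\,d\mathbb Q+O\Big(\int r^4d\mathbb Q\Big), \tag{3}$$
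where $w_0,\dots,w_3$ are known bounded functions. Sample means estimate the first two terms with error $O(n^{-1/2})$. It remains to estimate the next two.

### C. The sample as a random matching

Let $\Xi$ be a Poisson process with intensity $\theta N\mathbb P$, and let $\Upsilon_j$ be Poisson processes with intensities $N\mu_j$, all independent. We require
$$\theta N\asymp n,\qquad \eta:=2^{k-1}g_+\theta\le 1/(2k).$$
When the marginals are unknown, we take $N=cn$ and use a separate observation for each point. The sample suffices except with exponentially small probability. When the marginals are known, we take $N=n^2$ and simulate the $\Upsilon_j$. Independent uniform tags are attached to all block coordinates, so that repeated values count as distinct points.

Let $V_j$ be the union of $\Upsilon_j$ and the $j$th block coordinates of $\Xi$, with no record of which is which. We call its elements *vertices*, and the elements of $V=\prod_jV_j$ *edges*. Two edges are disjoint if they have no vertex in common. Thus $\Xi$ is a matching. Let $\hat{\mathbb Q}$ be uniform on $V$. We work on the event that $N/2\le|V_j|\le2N$ for all $j$, which fails with exponentially small probability.

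For a fixed bounded $F$, given the sizes of the processes,
$$\int F\,d\hat{\mathbb Q}-\int F\,d\mathbb Q\quad\text{has mean }O(1/N)\text{ and variance }O(1/N). \tag{4}$$
Indeed, an edge assembled from $k$ different points of the processes has law $\mathbb Q$, and two edges are independent unless they use a common point. In each case the exceptions form a fraction $O(1/N)$. The same argument applies to the average over edges through one vertex, conditionally on that vertex.

For $h:V^m\to\mathbb R$ and $A\subset\{1,\dots,m\}$, let $h_A$ be the $\hat{\mathbb Q}$-integral of $|h|$ over the arguments outside $A$. Set
$$\bar p=\frac1{1+\theta},\qquad\omega=\theta N^{1-k}\bar p^{\,k}|V|\asymp n,\qquad U(h)=\omega^{-m}\sum_{e_1,\dots,e_m\in\Xi}h(e_1,\dots,e_m).$$

**Lemma 2.** *Let $1\le m\le3$. Suppose that $h$ is determined by $V$ and vanishes unless its arguments are pairwise disjoint. Suppose also that, for nonrandom $B$ and $\sigma$,*
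$$\max_i\|h_{\{i\}}\|_\infty\le B,\qquad\sum_{|A|\ge2}n^{-|A|}\|h_A\|_{L_2(\hat{\mathbb Q}^{|A|})}^2\le\sigma^2 .$$
*Then*
$$\mathbb E\Big|U(h)-\int h\,g_0^{\otimes m}\,d\hat{\mathbb Q}^m\Big|\lesssim Bn^{-1/2}+\sigma .$$

*Proof: Conditional law.* Put $\lambda_e=\theta N^{1-k}g_0(e)$. If the vertex sets are instead independent Poisson processes with intensities $N\mu_j$, the multivariate Mecke formula [14] gives, for $F\ge0$,
$$\mathbb E\sum_{\text{matchings }\mathfrak m}\ \prod_{e\in\mathfrak m}\lambda_e\;F(\mathfrak m,\text{unmatched vertices})=e^{\theta N}\,\mathbb EF(\Xi,\Upsilon).$$
To see this, note that matchings of size $s$ contribute $(\theta N)^s/s!$ times an expectation over $s$ independent draws from $\mathbb P$. It follows that, in our experiment,
$$\Pr(\Xi=\mathfrak m\mid V)\propto\prod_{e\in\mathfrak m}\lambda_e .$$

*Correlations.* Let $Z(S)$ be the total weight of the matchings that avoid a vertex set $S$. For $v\notin S$, let $p_v(S)=Z(S\cup v)/Z(S)$. Splitting according to the edge that covers $v$ gives
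$$\frac1{p_v(S)}=1+\sum_{e\ni v,\ e\cap S=\emptyset}\lambda_e\frac{Z(S\cup e)}{Z(S\cup v)}. \tag{5}$$
The last ratio telescopes into $k-1$ factors of the form $p_u(S')$. The edges through one vertex have total weight at most $\eta$, and those through two given vertices have total weight at most $\eta/N$. In particular $1/2\le p_v(S)\le1$.

Let $\delta$ be the maximum of $|p_v(S)-p_v(S\cup u)|$ over all $S$ and distinct $u,v\notin S$. Since $|p-p'|\le|1/p-1/p'|$ on $(0,1]$, equation (5) gives $\delta\le\eta/N+(k-1)\eta\delta$. Hence $\delta\le1/N$. Writing $p_v=p_v(\emptyset)$, we obtain for $s\le6$ disjoint edges
$$\Pr(e_1,\dots,e_s\in\Xi\mid V)=\frac{Z(\bigcup_ie_i)}{Z(\emptyset)}\prod_i\lambda_{e_i}=\big(1+O(1/N)\big)\prod_i\Big(\lambda_{e_i}\prod_{v\in e_i}p_v\Big). \tag{6}$$

*Mean.* Define
$$\Delta_v=\Big|\big((1+\theta)N\big)^{1-k}\sum_{e\ni v}g_0(e)-1\Big| .$$
The integral of $g_0$ over all blocks but one equals $1$ almost everywhere, and $|V_j|$ is Poisson with mean $(1+\theta)N$. So by the version of (4) for edges through a vertex, the average of $\Delta_v$ over $V_j$ has expectation $O(N^{-1/2})$.

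Let $a$ be the largest, over $j$, of the averages of $|p_v-\bar p|$ on $V_j$. Comparing (5) with $1/\bar p=1+\theta$ gives
$$|p_v-\bar p|\le\theta\Delta_v+(k-1)\eta a+C/N .$$
Averaging shows that $\mathbb Ea\lesssim N^{-1/2}$. Since $\lambda_e\bar p^{\,k}=\omega g_0(e)/|V|$, equation (6) shows that $\mathbb E[U(h)\mid V]$ differs from $\int h\,g_0^{\otimes m}d\hat{\mathbb Q}^m$ by at most $CB(a+1/N)$.

*Variance.* Expand the conditional variance over pairs of $m$-tuples. By (6), the pairs in which all $2m$ edges are disjoint contribute $O(B^2/N)$. For the other pairs, bound the covariance by the product of the two probabilities plus the joint probability.

The products contribute $O(B^2/N)$, because two independent uniform edges meet with probability $O(1/N)$. The joint probability vanishes unless any two of the edges are equal or disjoint. If the tuples share $s\ge1$ edges, in positions $A$ and $A'$, it is $O((\omega/|V|)^{2m-s})$. By Cauchy-Schwarz these pairs contribute $O(n^{-s}\|h_A\|_2\|h_{A'}\|_2)$. The conditional variance is therefore $O(B^2/n+\sigma^2)$. ∎

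We apply the lemma to products of linear smoothers. For matrices $A_1,\dots,A_m$ indexed by $V$,
$$\int w\prod_{i=1}^m(A_ig_0)\,d\hat{\mathbb Q}=\int h\,g_0^{\otimes m}d\hat{\mathbb Q}^m,\qquad h=|V|^{m-1}\sum_{z\in V}w(z)\prod_iA_i(z,e_i). \tag{7}$$
The disjointness condition holds if, at every $z$, the different matrices use different vertices.

### D. Smoothing on an arbitrary point set

The next lemma is deterministic. We fix a block and drop its index from $d_j$ and $\alpha_j$.

**Lemma 3.** *Let $s_0\le s_1\le\cdots$ be positive integers with $s_{l+1}\le Cs_l$. There are a depth function $l:V_j\to\{0,1,\dots\}$ and matrices $W^1,W^2,W^3$ indexed by $V_j$ such that:*

*(i) at most $Cs_l2^{ld}$ vertices have depth at most $l$;*

*(ii) $|f(v)-W^af(v)|\le C2^{-\alpha l(v)}$ for every section $f$ of a function in $\mathcal G$;*

*(iii) the absolute row and column sums of $W^a$ are at most $C$, and its entries in row $v$ have magnitude at most $C/s_{l(v)}$;*

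*(iv) the supports of $W^1(v,\cdot),W^2(v,\cdot),W^3(v,\cdot)$ are disjoint and exclude $v$.*

*Proof:* Let $\psi(v)\in\mathbb R^D$ list the monomials of degree less than $\alpha$. From any finite set of these vectors, choose a basis of their span with largest determinant in absolute value. By Cramer's rule, every vector in the set is a combination of this basis with coefficients in $[-1,1]$. Call such a basis a *spanner*.

Visit the dyadic cubes from coarse to fine. In a cube of level $l$, select and remove a spanner of the vertices that remain in the cube. Do this $3s_l$ times, or until the cube is empty. The removed vertices get depth $l$. The process terminates because $\psi(v)\neq0$. Each cube removes at most $3Ds_l$ vertices, which gives (i).

A vertex of depth zero gets zero rows. A vertex $v$ of depth $l\ge1$ survived all $3s_{l-1}$ selections in its cube of level $l-1$, so each of those spanners represents $\psi(v)$. Divide them into three equal groups. Let $W^a(v,\cdot)$ be the average of the representations from group $a$. This gives (iv).

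Each such row reproduces polynomials of degree less than $\alpha$, has absolute sum at most $D$, and has entries of magnitude at most $1/s_{l-1}$. Together with (A1), this gives (ii). A vertex of depth $l-1$ is used by at most $3\cdot2^dDs_l$ rows, so the column sums are bounded as well. ∎

Given such matrices $W_j^a$ and depths $l_j$ in every block, put $W^a=\bigotimes_jW_j^a$, and let $W^0$ be the identity. Telescoping over the blocks gives
$$|g_0(z)-W^ag_0(z)|\lesssim\max_j2^{-\alpha_jl_j(z_j)}. \tag{8}$$
By (iv), the kernel (7) formed from distinct members of $W^0,\dots,W^3$ satisfies the disjointness condition of Lemma 2.

## III. Convergence rates

In Propositions 4–6, $w$ is a fixed measurable function with $|w|\le C$. "Error" means mean absolute error, uniformly over $\mathcal P$.

### A. The quadratic functional

**Proposition 4.** *If $\max(n^{-1/4},N^{-1/\gamma_1})\lesssim\varepsilon\le1$, then $\int wg_0^2\,d\mathbb Q$ can be estimated with error $O(n^{-1/2}+\varepsilon^2+\varepsilon^{-\gamma/2}/n)$.*

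*Proof:* In block $j$, again dropping the index, choose $L$ with $2^{-\alpha L}\asymp\varepsilon$. Apply Lemma 3 with
$$s_l=\lceil N2^{-Ld}4^{-\alpha(L-l)}\rceil .$$
By (i),
$$\frac1{|V_j|}\sum_v4^{-\alpha l(v)}\lesssim\varepsilon^2+\frac1N\sum_{l\le L}4^{-\alpha l}s_l2^{ld}\lesssim\varepsilon^2+\frac1N\sum_{l\le L}2^{l(d-2\alpha)}\lesssim\varepsilon^2 .$$
For the last step, the sum is $O(\varepsilon^{2-\gamma_j})$ if $d>2\alpha$, and $O(\log n)$ otherwise. By (i) and (iii), the Frobenius norms satisfy
$$\|W_j^a\|_F^2\lesssim\sum_{l\le L}2^{ld}+N/s_L\lesssim\varepsilon^{-\gamma_j}.$$
Thus $\|W^a\|_F^2\lesssim\varepsilon^{-\gamma}$ for $a\geq1$. The operator norms are bounded by Schur's test.

Write $u_a=W^ag_0$. Then
$$g_0^2=g_0u_1+g_0u_2-u_1u_2+(g_0-u_1)(g_0-u_2).$$
By (8), the last term has $L_1(\hat{\mathbb Q})$ norm $O(\varepsilon^2)$. Estimate the weighted integral of each other term by $U(h)$, with $h$ as in (7). These kernels have $B\lesssim1$, and for $a<b$,
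$$\|h\|_2=\|(W^a)^{\top}\mathrm{diag}(w)W^b\|_F\lesssim\varepsilon^{-\gamma/2}.$$
Lemma 2 and (4) finish the proof. ∎

### B. The cubic functional

For the cubic term we need a uniform bound on the entries of the smoothers. We obtain it by dividing a fixed resolution budget among the blocks, separately at each grid point.

**Proposition 5.** *Let $\gamma>4$ and $\varepsilon=n^{-2/(4+\gamma)}$. If $\hat g\in\mathcal G$ is fixed and $\|r\|_{L_3(\mathbb Q)}\lesssim n^{-1/(2+\gamma)}$, then $\int wr^3d\mathbb Q$ can be estimated with error $O\big(n^{-c}(\varepsilon^2+N^{-2/\gamma_1})\big)$.*

*Proof:* Write $\ell_n$ for a power of $\log n$ that may change from line to line, and put $K=\varepsilon^{-3\gamma/4}$. For each block and each $m\in\{1,2,4,\dots\}$ with $m\le N$, apply Lemma 3 with $s_l=\lceil N/m\rceil$ for all $l$. Let $\beta_{j,m}(v)=2^{-\alpha_jl(v)}$ for the resulting depth. For $t\le1$, the fraction of $V_j$ on which $\beta_{j,m}>t$ is $O(t^{-\gamma_j}/m)$.

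At each $z\in V$, choose $(m_1,\dots,m_k)$ to minimize $\max_j\beta_{j,m_j}(z_j)$ subject to $\prod_jm_j\le K$. Call the minimum $\beta(z)$, and let row $z$ of $W^a$ be the corresponding tensor product row. The absolute row sums are $O(1)$, the absolute column sums are $O(\ell_n)$, and the entries are $O(K/|V|)$. Disjointness is preserved, and (8) gives $|g_0-W^ag_0|\lesssim\beta$.

To bound $\beta$, let $m_j(t,v)$ be the least available $m$ with $\beta_{j,m}(v)\le t$. It fails to exist on a fraction $O(t^{-\gamma_j}/N)$ of $V_j$; set it to zero there. It equals a given $m\geq1$ on a fraction $O(t^{-\gamma_j}/m)$, so its mean is $O(t^{-\gamma_j}\log n)$. The blocks are independent under $\hat{\mathbb Q}$. Markov's inequality for $\prod_jm_j(t,z_j)$ therefore gives
$$\hat{\mathbb Q}(\beta>t)\lesssim\ell_nt^{-\gamma}/K+t^{-\gamma_1}/N .$$
Integrating, and using $N^{-1/3}\lesssim\varepsilon^{3/4}$, we find
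$$\|\beta\|_{L_3(\hat{\mathbb Q})}\lesssim\ell_n(\varepsilon^{3/4}+N^{-1/\gamma_1}).$$

Put $f_a=W^ag_0-\hat g$ and $b_a=r-f_a$. Expanding shows that
$$r^3=r(f_1f_2+f_1f_3+f_2f_3)-2f_1f_2f_3+\big[r(b_1b_2+b_1b_3+b_2b_3)-2b_1b_2b_3\big].$$
By Hölder's inequality and (4), the expected $L_1(\hat{\mathbb Q})$ norm of the bracket is at most
$$C\ell_n\big[n^{-1/(2+\gamma)}(\varepsilon^{3/2}+N^{-2/\gamma_1})+\varepsilon^{9/4}+N^{-3/\gamma_1}\big].$$
This has the required order, since $n^{-1/(2+\gamma)}\le n^{-c}\varepsilon^{1/2}$.

The weighted integral of the other terms is a known constant plus finitely many expressions (7) with $m\le3$. In each, at most one matrix is the identity. For a nonempty set $A$ of arguments, bound $h_A$ using the column sums of one matrix in $A$ (the identity, if present) and the entries of the others. This gives $\|h_A\|_\infty\lesssim\ell_nK^{|A|-1}$. The row sums give $\|h_A\|_1\lesssim1$. Lemma 2 and (4) now bound the remaining error by
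$$C\ell_n\big(n^{-1/2}+K^{1/2}/n+K/n^{3/2}\big)=C\ell_n\big(n^{-1/2}+\varepsilon^{2+\gamma/8}+\varepsilon^3\big).$$
Since $\gamma>4$, this is $O(n^{-c}\varepsilon^2)$. ∎

### C. One dominant block

If $2\gamma_1>4+\gamma$ and the marginals are unknown, Proposition 4 gives only $n^{-2/\gamma_1}$. We now gain the logarithmic factor.

**Proposition 6.** *If $2\gamma_1>4+\gamma$, then $\int wg_0^2\,d\mathbb Q$ can be estimated, without knowing the marginals, with error $O((n\log n)^{-2/\gamma_1})$.*

*Proof:* Write $x$ for the first block and $y$ for the others. Let $\mu=\mu_1$, $\nu=\bigotimes_{j\ge2}\mu_j$, $d=d_1$ and $\alpha=\alpha_1$. Given $X=x$, the law of $Y$ is $g_0(x,y)\nu(dy)$. Put $\varepsilon=(n\log n)^{-1/\gamma_1}$ and $N=\lfloor cn\rfloor$.

*Features.* Let $\Psi(y)\in\mathbb R^{q_2}$ list the local monomials of (A2) for the blocks in $y$, scaled so that $|\Psi|\le1$. Here $q_2\asymp\varepsilon^{-(\gamma-\gamma_1)}$. The hypothesis gives, for some $\kappa>0$,
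$$q_2/n\lesssim n^{-\kappa}\varepsilon^4 . \tag{9}$$

Choose levels $l_0<L$ with $2^{Ld}\asymp n\log n$ and $J:=2^{l_0d}\asymp\varepsilon^2n\log n$. Let $\Phi(x)\in\mathbb R^{q_1}$ list the local monomials of degree less than $\alpha$ on all dyadic cubes of levels $l_0,\dots,L$. Multiply those of level $l_0$ by $c$, and those of level $l>l_0$ by $c/(L-l+1)$. Then $|\Phi|\le1$ and $q_1\lesssim n\log n$.

Telescoping the Taylor polynomials in (A1) represents every section $g_0(\cdot,y)$ as a linear function of $\Phi$, with uniform error $O(\varepsilon)$. The coefficients that belong to any one cube $E$ of level $l_0$ have squared norm at most
$$C+C\sum_{l_0<l\le L}(L-l+1)^22^{(l-l_0)d}4^{-\alpha l}\lesssim1, \tag{10}$$
because $d>2\alpha$.

We use the following form of the matrix Chernoff inequality [20]. Consider features of norm at most one and dimension at most $n^2$. Let $\Sigma$ be their second moment matrix and $\hat\Sigma$ its empirical version from $N$ draws. For $\lambda=C\log n/n$, with probability $1-O(1/n)$,
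$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq2(\Sigma+\lambda I). \tag{11}$$

Estimate the second moment matrix $\Gamma$ of $\Psi$ from $N$ draws of $\nu$, and put $\tilde\Psi=(\hat\Gamma+\lambda I)^{-1/2}\Psi$. From an initial batch of $N$ observations, compute the empirical measure $\hat\mu$ and the empirical second moment matrix $\hat\Sigma$ of $\Phi$. Let $\Lambda$ be diagonal, with entry
$$\lambda_E=\lambda(1+J\hat\mu(E))$$
on the features that belong to $E$. Put $\tilde\Phi=(\hat\Sigma+\Lambda)^{-1/2}\Phi$.

Let $\mathcal D$ denote the draws from $\nu$ together with the $X$'s of the initial batch. We condition on $\mathcal D$ and assume (11) for both matrices. The matrix $S=\int\tilde\Phi\tilde\Phi^\top d\mu$ is block diagonal over the cubes $E$, and
$$S\preceq2I,\qquad\int\tilde\Psi\tilde\Psi^\top d\nu\preceq2I,\qquad|\tilde\Phi(x)|^2\le1/\lambda_E\ \ (x\in E). \tag{12}$$
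Applying (11) to the constant feature of $E$ gives $\mu(E)\lesssim\hat\mu(E)+\lambda$. Since $\lambda J\asymp\varepsilon^2\log^2n$,
$$\varepsilon^2(\mu(E)+\hat\mu(E))\lesssim\lambda_E,\qquad\sum_E\lambda_E\asymp\varepsilon^2\log^2n . \tag{13}$$

*Iteration.* Let $m=\lceil c_0\log n\rceil$, where $c_0\le1$ is chosen below. Define a polynomial of degree $m$ by
$$R(2\sin^2u)=\frac{\sin((2m+1)u)}{(2m+1)\sin u}.$$
On $[0,2]$ it satisfies $|R(s)|\le1$ and $sR(s)^2\le m^{-2}$. Also $R(s)=\prod_{t=1}^m(1-s/\tau_t)$ with $\tau_t=2\sin^2(\pi t/(2m+1))$. Since $\prod_t\tau_t=(2m+1)2^{-m}$, every $A\geq 0$ satisfies
$$\prod_t(1+A/\tau_t)\le(4+2A)^m. \tag{14}$$

Let $\Theta_0$ be the average of $\tilde\Phi(X)\tilde\Psi(Y)^\top$ over the initial batch. For $t=1,\dots,m$, averaging over a fresh batch of $\lfloor N/m\rfloor$ observations, set
$$\Theta_t=\Theta_{t-1}+\tau_t^{-1}\,\mathrm{avg}\Big[\tilde\Phi(X)\big(\tilde\Psi(Y)-\Theta_{t-1}^\top\tilde\Phi(X)\big)^\top\Big].$$
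Define $\xi(x,y)=\tilde\Phi(x)^\top\Theta_m\tilde\Psi(y)$, and write $\bar\Theta_t=\mathbb E[\Theta_t\mid\mathcal D]$.

*Bias.* Let $f(x)=\int\tilde\Psi(y)g_0(x,y)\,d\nu(y)$. Integrate the representation in (10) against $\tilde\Psi$. By (12), this gives $f=\Theta_*^\top\Phi+e$ with $|e|\lesssim\varepsilon$, where each block $\Theta_{*,E}$ has bounded Frobenius norm. Put $D_t=\bar\Theta_t-(\hat\Sigma+\Lambda)^{1/2}\Theta_*$. Then
$$D_0=-(\hat\Sigma+\Lambda)^{-1/2}\Lambda\Theta_*+\int\tilde\Phi e^\top d\hat\mu,\qquad D_t=(I-S/\tau_t)D_{t-1}+\tau_t^{-1}\int\tilde\Phi e^\top d\mu .$$
By (13), $\|D_{0,E}\|_F^2\lesssim\lambda_E$. By (13) and (14), $\|D_{t,E}\|_F\lesssim8^m\sqrt{\lambda_E}$. Hence (12) gives
$$\sup_{x,t}|\bar\Theta_t^\top\tilde\Phi(x)|\lesssim8^m. \tag{15}$$

Let $T$ be the integral operator on $L_2(\mu)$ with kernel $\tilde\Phi(x)^\top\tilde\Phi(x')$. Its spectrum lies in $[0,2]$, and step $t$ multiplies the mean residual by $I-T/\tau_t$. Thus
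$$f-\bar\Theta_m^\top\tilde\Phi=R(T)e-(R(S)D_0)^\top\tilde\Phi .$$
The squared $L_2(\mu)$ norm of this function is at most $C(\varepsilon^2+m^{-2}\|D_0\|_F^2)$, which is $O(\varepsilon^2/c_0^2)$ by (13).

We must also compare $f^\top\tilde\Psi$ with $g_0$. For fixed $x$, write $g_0(x,\cdot)=\Psi^\top\vartheta+O(\varepsilon)$ with $|\vartheta|^2\lesssim q_2$. By (11) and (12),
$$\|g_0(x,\cdot)-f(x)^\top\tilde\Psi\|_{L_2(\nu)}^2\lesssim\varepsilon^2+\lambda|\vartheta|^2+|(\Gamma+\lambda I)^{-1/2}(\hat\Gamma-\Gamma)\vartheta|^2 .$$
The last term has unconditional expectation $O(q_2/n)$, because $\Psi^\top\vartheta$ is bounded. Using (9), the function $b=g_0-\mathbb E[\xi\mid\mathcal D]$ therefore satisfies
$$\mathbb E\|b\|_{L_2(\mathbb Q)}^2\lesssim\varepsilon^2/c_0^2, \tag{16}$$
where the expectation is restricted to the event (11).

*Covariance.* Let $\sigma_t^2$ be the supremum of $\mathrm{Var}(\langle F,\Theta_t\rangle\mid\mathcal D)$ over $\|F\|_F=1$. We have $\mathbb E[\tilde\Psi\tilde\Psi^\top\mid X]\preceq2g_+I$ and $\int\tilde\Phi\tilde\Phi^\top d\hat\mu\preceq I$, so $\sigma_0^2\lesssim1/n$.

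At step $t$, the inner product of $F$ with one summand has second moment at most
$$C\int|F^\top\tilde\Phi|^2\big(1+|\bar\Theta_{t-1}^\top\tilde\Phi|^2+\sigma_{t-1}^2|\tilde\Phi|^2\big)d\mu\lesssim64^m+\sigma_{t-1}^2/\lambda ,$$
by (12) and (15). Since $m/(N\lambda)\lesssim1$, the law of total variance gives
$$\sigma_t^2\le(1+C/\tau_t)^2\big(\sigma_{t-1}^2+64^mm/N\big).$$
By (14), $\sigma_m^2\le C^m/n$ with $C$ independent of $c_0$. Fix $c_0$ small enough that $\sigma_m^2\lesssim\sigma^2:=n^{\kappa/4-1}$. The noise $\zeta=\xi-\mathbb E[\xi\mid\mathcal D]$ then satisfies $\mathbb E\|\zeta\|^2_{L_2(\mathbb Q)}\lesssim q_1q_2\sigma^2$.

*The estimate.* Construct an independent copy $\xi'=g_0-b'+\zeta'$. From fresh data, form independent empirical measures $\tilde{\mathbb P},\tilde\mu,\tilde\nu$ of $N$ draws each from $\mathbb P,\mu,\nu$. With $\tilde{\mathbb Q}=\tilde\mu\otimes\tilde\nu$, our estimate is
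$$\int w(\xi+\xi')\,d\tilde{\mathbb P}-\int w\xi\xi'\,d\tilde{\mathbb Q}.$$
It equals
$$\int wg_0^2\,d\tilde{\mathbb Q}+\int w(\xi+\xi')(d\tilde{\mathbb P}-g_0\,d\tilde{\mathbb Q})-\int w(b-\zeta)(b'-\zeta')\,d\tilde{\mathbb Q}.$$

The first term has error $O(n^{-1/2})$. The second is centered, with variance $O((1+q_1q_2\sigma^2)/n)$. In the third, the part involving $bb'$ has mean absolute value $O(\varepsilon^2)$ by (16).

For the remaining parts, assume (11) also for $\tilde\mu$ and $\tilde\nu$. The second moment matrix of $\tilde\Phi\otimes\tilde\Psi$ under $\tilde{\mathbb Q}$ is then at most $16I$. So for fixed $F$, the integral $\int F\zeta\,d\tilde{\mathbb Q}$ is conditionally centered, with variance $O(\sigma^2\|F\|^2_{L_2(\tilde{\mathbb Q})})$. Apply this to $\zeta$ with $F=w(b'-\zeta')$, and to $\zeta'$ with $F=wb$. The resulting second moments are $O(\sigma^2\varepsilon^2+q_1q_2\sigma^4)$.

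Finally, (9) gives $1/n\le\sigma^2\lesssim\varepsilon^4$ and $q_1q_2\sigma^4\lesssim n^{-\kappa/2}(\log n)\varepsilon^4$. All the errors are therefore $O(\varepsilon^2)$. ∎

### D. The minimax rate

**Theorem 7.** *Let $k\ge2$, let $\alpha_1,\dots,\alpha_k>0$, and let $\mathcal P$ be the model of Section II-A, with $\gamma_1=\max_jd_j/\alpha_j$ and $\gamma=\sum_jd_j/\alpha_j$. If $\phi\in C^4[g_-,g_+]$ and $\phi''(1)>0$, then*
$$\inf_{\hat I}\sup_{\mathbb P\in\mathcal P}\mathbb E|\hat I-I_\phi|\asymp n^{-1/2}+n^{-4/(4+\gamma)}+(n\log n)^{-2/\gamma_1}.$$
*If the estimator is also given $\mu_1,\dots,\mu_k$, the minimax risk over $\mathcal P$ is of order $n^{-1/2}+n^{-4/(4+\gamma)}$.*

*Proof of the upper bounds:* We use (3). If $\gamma\le4$, Lemma 1 shows that the cubic term and the remainder are $O(n^{-1/2})$, so we omit them. Proposition 4 with $\varepsilon=n^{-1/4}$ handles the quadratic term.

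If $\gamma>4$, the remainder is $O(n^{-4/(2+\gamma)})$, and Proposition 5 handles the cubic term. Put $\varepsilon=n^{-2/(4+\gamma)}$. The condition $N^{-1/\gamma_1}\lesssim\varepsilon$ holds if the marginals are known, since then $N=n^2$. It also holds if $2\gamma_1\le4+\gamma$. In both cases Proposition 4 estimates the quadratic term with error $O(\varepsilon^2)$. In the remaining case we use Proposition 6.

*Proof of the lower bounds:* We use the method of two priors [21, Ch. 2]. Suppose that the two laws of the data are within total variation $1/2$, and that with probability tending to one the target lies in two respective intervals at distance $\Delta$. Then the minimax risk is at least $c\Delta$. The first two constructions have uniform marginals, so they also apply when the marginals are known.

*First term.* Let $\psi=\prod_j\psi_j(x_j)$, where each $\psi_j$ is smooth, nonzero, bounded by one, supported inside the unit cube, and has integral zero. For small $t$, the density $1+t\psi$ has uniform marginals and belongs to $\mathcal G$. Since $\phi''(1)>0$, the map $t\mapsto\int\phi(1+t\psi)$ has positive derivative at a small fixed $t_0>0$. The laws of one observation at $t_0$ and $t_0+cn^{-1/2}$ have $\chi^2$ divergence $O(c^2/n)$. This gives the bound $n^{-1/2}$.

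*Second term.* This is the classical construction of [4], [5]. Let $\varepsilon=n^{-2/(4+\gamma)}$, and use the $K\asymp\varepsilon^{-\gamma}$ boxes of (A2). Add to the density $1$ a rescaled copy of $\pm c\varepsilon\psi$ on each box, with independent uniform signs. For small $c$ the result lies in $\mathcal G$, has uniform marginals, and satisfies $I_\phi-\phi(1)\asymp\varepsilon^2$. The $\chi^2$ divergence of the $n$-sample mixture from the uniform law is at most
$$\cosh(nc^2\varepsilon^2/K)^K-1\le\exp\big(n^2c^4\varepsilon^4/(2K)\big)-1 .$$
This is small for small $c$, which gives the bound $\varepsilon^2$.

*Third term.* Let $L=\lceil2\log n\rceil$. By Chebyshev's formula [19, Sec. 2.11], the best uniform approximation of $1/t$ on $[1,L^2]$ by polynomials of degree $L$ has error
$$\tfrac12(1-L^{-2})\Big(\frac{L-1}{L+1}\Big)^L\ge c .$$
By duality, there are probability measures $\pi_0,\pi_1$ on $[1,L^2]$ whose first $L$ moments agree and whose means of $1/t$ differ by at least $c$. Put $\varpi_i(dt)=\pi_i(dt)/(2t^2)$. Each $\varpi_i$ has mass at most $1/2$. Their moments of orders $2,\dots,L+2$ agree, and their first moments differ by at least $c/2$.

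Place $K=\lceil CnL\rceil$ disjoint cubes of side $\asymp K^{-1/d_1}$ in the first block. In cube $i$, take a rescaled smooth bump $b_i$ that equals $1$ and $-1$ at two marked points. Let $\mu_2$ be uniform on two points at which a fixed smooth function $\chi$ equals $1$ and $-1$. Any further marginals are uniform.

Given weights $t_i\ge0$, let $\mu_1$ put mass $t_i/(2\sum_{i'}t_{i'})$ on each marked point of cube $i$. Given also $s_i\in\{0,1\}$ and signs $\varsigma_i$, put
$$g_0(x)=1+\varepsilon\,\chi(x_2)\sum_is_i\varsigma_ib_i(x_1),\qquad\varepsilon=cK^{-1/\gamma_1}.$$
Then $g_0\in\mathcal G$, the measure $g_0\mathbb Q$ has the stated marginals, and
$$I_\phi-\phi(1)=\Big(\frac{\phi(1+\varepsilon)+\phi(1-\varepsilon)}2-\phi(1)\Big)\frac{\sum_is_it_i}{\sum_it_i}. \tag{17}$$

Under both priors the cubes are independent and the signs are independent and uniform. Under the first, $(t_i,s_i)$ has law $\varpi_0\otimes\delta_1+\varpi_1\otimes\delta_0$, with the remaining mass at $(0,0)$. Under the second, $\varpi_0$ and $\varpi_1$ are exchanged. In both cases $\mathbb Et_i$ is the same number in $[c/2,1]$, and $\mathbb Et_i^2=1$. Chebyshev's inequality and (17) show that the targets are separated by a constant multiple of $\varepsilon^2$, with probability tending to one.

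Give the statistician a Poisson number of observations, with mean $\sum_it_i/(20L)$. If the constant in $K$ is large, there are at least $n$ of them with probability tending to one. It thus suffices to treat this experiment.

The sufficient statistics in cube $i$ are the numbers of observations with $b_i\chi=1$ and with $b_i\chi=-1$. They are independent Poisson variables with means $u(1\pm\varepsilon s_i\varsigma_i)/2$, where $u=t_i/(20L)\le L/20$. Under the two priors, the probabilities of counts $(a,a')$ differ by
$$\frac{c_{aa'}-1}{2^{a+a'}a!\,a'!}\int e^{-u}u^{a+a'}\,d(\varpi_0-\varpi_1),\qquad c_{aa'}=\mathbb E_\varsigma(1+\varepsilon\varsigma)^a(1-\varepsilon\varsigma)^{a'}.$$
This vanishes if $a+a'\le1$. Over $a+a'=s$, the absolute values of the prefactors sum to at most $2/s!$. When $e^{-u}$ is expanded, all terms of total degree $2,\dots,L+2$ integrate to zero. The total variation for one cube is therefore at most
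$$C\sum_{s>L}\frac{(L/10)^s}{s!}\lesssim e^{-L}.$$
For all cubes together it is $O(Ke^{-L})=o(1)$. This gives the bound $\varepsilon^2\asymp(n\log n)^{-2/\gamma_1}$. ∎

**Remarks:** When all $\alpha_j$ equal $\alpha$, the functions used in the lower bounds lie in the ordinary Hölder ball on $\mathcal X$, so the theorem holds for that class too. The atoms in the last construction can be replaced by small cubes on which $b_i$ and $\chi$ are constant. Requiring the marginals to have Lebesgue densities therefore leaves the rate unchanged.

## IV. Other results

**Comparison with the two-sample problem:** Suppose, as in [16], that we have $n$ draws from each of two distributions $\mathbb P,\mathbb Q$ on $\mathcal X$, with $d\mathbb P/d\mathbb Q\in\mathcal G$ and with $\mathbb Q$ no longer a product. Repeat the last construction with $K\asymp\varepsilon^{-\gamma}$ boxes in all of $\mathcal X$, treating $\chi$ as an external binary label. Let $\mathbb Q$ be the law of the point, and $\mathbb P$ its law given $\chi=1$. Then (17) still holds for $\int\phi(d\mathbb P/d\mathbb Q)\,d\mathbb Q$, and both samples can be extracted from $4n$ labeled observations with probability tending to one.

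The two-sample risk is therefore at least of order $(n\log n)^{-2/\gamma}$. For every $\gamma>4$ this exceeds (1) by a power of $n$. In that range, no guarantee for general two-sample divergence estimation over $\mathcal G$ can yield the optimal rate for mutual information.

**Scope:** Theorem 7 covers the KL, reverse KL, squared Hellinger, $\chi^2$ and Jensen-Shannon divergences between a joint distribution and the product of its marginals. It does not cover total variation, or ratios that approach zero or infinity. The estimator uses the parameters of $\mathcal G$, and the pilot of Lemma 1 searches a finite net. We make no claim of adaptivity or computational efficiency.
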